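\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\dd}{\mathrm d}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\br}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\title{Global Convergence of Second-order Dynamics\\ with a Frictionless Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean field limit, the stochastic heavy ball method drives a two-layer network to a Gibbs state that nearly minimizes the regularized risk. Existing proofs apply friction and noise to every weight. We ask whether the hidden layer needs either. We keep both on the output weights only, so that each neuron has one dissipative coordinate in any input dimension, and the hidden weights obey Newton's law. For sigmoid or tanh networks with weight decay on a finite sample, and for every smooth convex loss, the residuals converge, and the dynamics reaches the Gibbs state of the samples that it does not fit exactly, in the directions spanned by those samples. For the logistic loss and spanning inputs, this gives global convergence to the same state as under full friction, at every temperature. The convergence is exponential for almost every choice of sample weights. For the quadratic loss, in contrast, there are stationary solutions arbitrarily far from optimal, for an open set of labels and all low temperatures.
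\end{abstract}

\section{Introduction}
An infinitely wide two-layer network is described by the distribution of its neurons, and its regularized risk is convex in that distribution. This underlies the global convergence theorems for gradient flow in~\cite{mei,chizat}. Krichene, Caluya and Halder~\cite{kch} gave such a theorem for dynamics with momentum: under the stochastic heavy ball method, the distribution converges to a Gibbs state, which is nearly optimal at low temperature. See also Kazeykina et al.~\cite{kazeykina}. Since then, Chen et al.~\cite{chen} have proved an exponential rate, Fu and Wilson~\cite{fu} have treated the discretization, and Monmarch\'e~\cite{monmarche} has obtained an accelerated rate under displacement convexity.

All of these second-order results apply friction and noise to every weight. The Lyapunov computation in~\cite[Proposition 1]{kch} suggests that this may be more than is needed. Its transport terms cancel, and the dissipation is a sum of one term per velocity coordinate. If friction and noise are removed together from some coordinates, the free energy still decreases and the Gibbs state is still stationary. A neuron has one distinguished coordinate, its output weight, so we ask: \emph{is it enough to damp the output weights?} Layer-dependent thermostats have been explored numerically~\cite{leimkuhler}, but we know of no convergence result with a frictionless hidden layer.

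There is reason to doubt a positive answer. Under weight decay, the hidden weights of a neuron are harmonic oscillators with a common frequency. They feel the one damped coordinate only through a force proportional to the training residuals. The residuals are determined by the dynamics, and could oscillate forever or vanish. We show that the first never happens, and that the second is the only obstruction.

\subsection{Two-layer networks}
Fix inputs $x_1,\dots,x_N\in\R^m$ and let $d=m+1$. A neuron $\theta=(a,b)\in\R^m\times\R$ has outputs $\Psi_j(\theta)=b\,s(x_j\cdot a)$. A distribution $\rho$ of neurons has predictions $\psi(\rho)=\br{\Psi}{\rho}\in\R^N$ and objective
\[
F(\rho)=R(\psi(\rho))+\frac\lambda2\br{|\theta|^2}{\rho},\qquad R(\psi)=\sum_{j=1}^N\ell_j(\psi_j).
\]
We call $c=\nabla R(\psi(\rho))$ the vector of \emph{residuals}. The potential felt by a neuron is
\[
F'(\rho)(\theta)=b\,\phi_c(a)+\frac\lambda2|\theta|^2,\qquad \phi_c(a):=\sum_j c_j\,s(x_j\cdot a).
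\]

\subsection{Particle dynamics}
Let $r=(p,q)$ be the velocity of $(a,b)$. Given a friction $\gamma$, an inverse temperature $\beta$ and a scalar Brownian motion $W$, we study
\begin{equation}\label{sde}
\begin{aligned}
\dd a&=p\,\dd t, & \dd p&=-\big(\lambda a+b\nabla\phi_{c(t)}(a)\big)\dd t,\\
\dd b&=q\,\dd t, & \dd q&=-\big(\lambda b+\phi_{c(t)}(a)+\gamma q\big)\dd t+\sqrt{2\gamma/\beta}\,\dd W.
\end{aligned}
\end{equation}
In a network of width $n$, each neuron follows~\eqref{sde} with its own Brownian motion, and $c(t)$ is computed from the empirical distribution. In the mean field limit,
\begin{equation}\label{closure}
c(t)=\nabla R(\psi(\rho_t)),\qquad \rho_t=\operatorname{Law}(a_t,p_t,b_t,q_t).
\end{equation}
Both the momentum and the absence of hidden friction matter. If one removes only the hidden noise, from the heavy ball method or from noisy gradient flow, the Gibbs state is no longer stationary.

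\subsection{Summary of contributions}
Sections~\ref{sec:mf} and~\ref{sec:free} set up the limit equation and its free energy. In Section~\ref{sec:main} we classify the solutions that dissipate no free energy (Theorem~\ref{thm:rigid}) and deduce the long-time behavior for every convex loss (Theorem~\ref{thm:conv}). Under an explicit generic condition we then prove exponential convergence to the Gibbs state (Theorem~\ref{thm:exp}). No smallness is assumed on the interaction or the initial condition, and the output weights are not truncated. Section~\ref{sec:quad} shows that vanishing residuals are a real obstruction for the quadratic loss. The longer proofs are in the appendix.

\paragraph{Notation}
We write $z=(a,p)$ and $\xi=(z,b,q)\in\R^{2d}$, and identify measures with their densities. Let $\omega=\sqrt\lambda$. The \emph{free flow} $\Phi_tz=(a_t(z),p_t(z))$ is the flow of $\ddot a=-\lambda a$. We set
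\[
H_c=\tfrac12|r|^2+\tfrac\lambda2|\theta|^2+b\,\phi_c(a),\qquad
\pi_c=e^{-\beta H_c}/\mathcal Z(c),\qquad A_j=r\cdot\nabla\Psi_j,
\]
where $\mathcal Z(c)$ normalizes $\pi_c$. For $J\subset[N]=\{1,\dots,N\}$, let $E_J=\operatorname{span}\{x_j:j\in J\}$. The map $\Pi_J$ projects $a$ and $p$ orthogonally onto $E_J$ and keeps $(b,q)$, and $[\rho]^J$ is the image of $\rho$ under $\Pi_J$. The support of $c$ is $\{j:c_j\ne0\}$. Constants $C$ may change from line to line.

\section{Mean field dynamics}\label{sec:mf}
\subsection{Assumptions}
The following are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $\lambda,\gamma,\beta>0$, and $s=s_0+\tanh$ for some $s_0\in\R$.
\item The inputs are nonzero, and no two are parallel.
\item Each $\ell_j:\R\to\R$ is convex and $C^2$.
\item $\rho_0$ is a density with finite second moment and finite $\Ent(\rho_0):=\br{\log\rho_0}{\rho_0}$, and $\br{e^{k(|b|+|q|)}}{\rho_0}<\infty$ for all $k$.
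\end{enumerate}
The logistic sigmoid reduces to (A1) by rescaling the inputs and the arguments of the losses. Assumption (A2) holds for any distinct inputs with a bias coordinate. The boundedness hypotheses of~\cite{kch} and the Lipschitz hypotheses of~\cite{chen} fail for untruncated output weights, so we prove the basic facts that we need.

\subsection{The limit equation}
The law of~\eqref{sde} solves, in the sense of distributions,
\begin{equation}\label{pde}
\partial_t\rho+r\cdot\nabla_\theta\rho-\nabla_\theta H_{c(t)}\cdot\nabla_r\rho=\gamma\,\partial_q\big(q\rho+\beta^{-1}\partial_q\rho\big).
\end{equation}
\begin{theorem}\label{thm:wp}
The system \eqref{sde}--\eqref{closure} has a unique global solution with $c$ continuous, and $c$ is $C^1$. If the neurons of the width $n$ network are drawn independently from $\rho_0$, then almost surely their empirical distribution at each time $t$ converges weakly to $\rho_t$ as $n\to\infty$.
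\end{theorem}

\subsection{The linear case}
If the losses are linear, $c$ is constant and~\eqref{sde} is a Hamiltonian system with a heat bath on one coordinate. Such systems have been studied extensively as models of heat conduction~\cite{epr,rbt,cuneo}. The exponential convergence theorem for networks in~\cite{cuneo} requires a nondegenerate coupling that grows at least as fast as the confinement. Without this growth condition, relaxation can be subexponential~\cite{slow}. Our coupling $b\,\phi_c(a)$ is bounded in $a$ and the confinement is quadratic, so even the linear case needs a new argument. For nonlinear equations with a general degenerate diffusion, the closest result we know~\cite{duong} concerns a model that reduces to a linear Fokker--Planck equation.

\section{Variations of the free energy}\label{sec:free}
We use the free energy of~\cite{kch} and the part of its dissipation that remains:
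\[
\Ecal(\rho)=F(\rho)+\tfrac12\br{|r|^2}{\rho}+\beta^{-1}\Ent(\rho),\qquad
\Dcal(\rho)=\br{|q+\beta^{-1}\partial_q\log\rho|^2}{\rho}.
\]
Precisely, $\Dcal(\rho)=\sup_{u\in C_c^\infty}\br{2qu-2\beta^{-1}\partial_qu-u^2}{\rho}$. We define $\Ical(\rho)=\br{|\partial_q\log\rho|^2}{\rho}$ in the same way. Both are weakly lower semicontinuous. Expanding a square gives, for every $\mu\in\R$,
\begin{equation}\label{square}
\Dcal(\rho)=\br{q^2}{\rho}-\frac2\beta+\frac{\Ical(\rho)}{\beta^2},\qquad
\br{(q-\mu)^2}{\rho}\ge\frac2\beta-\frac{\Ical(\rho)}{\beta^2}.
\end{equation}

\begin{lemma}\label{lem:ent}
Let $\rho_t$ be the law of~\eqref{sde} for any continuous $c$, where $\rho_0$ has finite entropy and second moment. Then
\[
\Ent(\rho_t)+\frac\gamma\beta\int_0^t\Ical(\rho_\tau)\,\dd\tau\le\Ent(\rho_0)+\gamma t.
\]
The same holds if a bounded, piecewise continuous function of time is added to the force on $q$.
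\end{lemma}

\begin{proposition}\label{prop:diss}
The solution of \eqref{sde}--\eqref{closure} satisfies $\Ecal(\rho_t)+\gamma\int_0^t\Dcal(\rho_\tau)\,\dd\tau\le\Ecal(\rho_0)$.
\end{proposition}
\begin{proof}
Since $\frac{\dd}{\dd t}\psi_j(\rho_t)=\br{A_j}{\rho_t}$, It\^o's formula gives
\begin{equation}\label{energy}
\frac{\dd}{\dd t}\Big(F(\rho_t)+\tfrac12\br{|r|^2}{\rho_t}\Big)=\gamma\big(\beta^{-1}-\br{q^2}{\rho_t}\big).
\end{equation}
Integrate, add $\beta^{-1}$ times Lemma~\ref{lem:ent}, and use~\eqref{square}.
\end{proof}

We need the Gibbs state of every subsample. Define $R_J,F_J,\Ecal_J$ by keeping only the losses with $j\in J$. The next statement adapts results of~\cite{mei,kch}.

\begin{proposition}\label{prop:gibbs}
The equation $c=\nabla R_J(\psi(\pi_c))$ has a unique solution $c^J$, and $\rho_J^\star:=\pi_{c^J}$ is the unique minimizer of $\Ecal_J$. If the losses are nonnegative, then
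\[
F_J(\rho_J^\star)\le\inf F_J+C\,\frac{\log\beta}{\beta}\qquad(\beta\ge2),
\]
with $C$ independent of $\beta$.
\end{proposition}
For $J=[N]$ we write $c^\star$ and $\rho^\star$. This is the stationary state of the fully damped dynamics.

\section{Stationary solutions and global convergence}\label{sec:main}
Under full friction, zero dissipation makes the whole velocity Gaussian. Here it directly constrains only one of the $2d$ variables. The next theorem recovers the others, and does not use the relation~\eqref{closure}.

\begin{theorem}\label{thm:rigid}
Let $c\in C^1([0,\infty);\R^N)$. Suppose that the laws $\rho_t$ of a solution of~\eqref{sde} have densities and that $\Dcal(\rho_t)=0$ for almost every $t$. Then $c$ is constant. If $J$ is its support, then
\[
\rho_t=[\pi_c]^J\otimes\nu_t,
\]
where $\nu_t$ is a distribution on $E_J^\perp\times E_J^\perp$ transported by the free flow.
\end{theorem}
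Hence, among densities satisfying (A4), the stationary solutions of \eqref{sde}--\eqref{closure} are exactly the products
\begin{equation}\label{stat}
\rho=[\rho_J^\star]^J\otimes\nu,\qquad \nu\text{ invariant under the free flow},\qquad \ell_j'(\psi_j(\rho))=0\ \text{ for }j\notin J.
\end{equation}
(Such a product is stationary because its residual vector is $c^J$, for which the two factors decouple.)

\begin{theorem}\label{thm:conv}
For the solution of \eqref{sde}--\eqref{closure}, $c(t)$ has a limit and $\dot c(t)\to0$ as $t\to\infty$. Let $J$ be the support of the limit.
\begin{enumerate}[label=(\roman*)]
\item The limit is $c^J$, and $[\rho_t]^J\to[\rho_J^\star]^J$ in $L^1$. For $j\notin J$, $\ell_j(\psi_j(\rho_t))\to\min\ell_j$.
\item If the losses are nonnegative and $\beta\ge2$, then $\lim_t R(\psi(\rho_t))\le\inf F+C\beta^{-1}\log\beta$, with $C$ independent of $\beta$, $\gamma$ and $\rho_0$.
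\item If $E_J=\R^m$, then $\rho_t\to\rho^\star$ in $L^1$. This is the case for every $\rho_0$ if the inputs span $\R^m$ and no $\ell_j'$ has a zero.
\end{enumerate}
\end{theorem}

Convergence in $L^1$ does not control the weight decay term, since a few neurons could carry much energy. To exclude this and obtain a rate, let
\[
V_J=\{x_j:j\in J\}\cup\{x_j\pm x_k:j,k\in J,\ j\ne k\}.
\]
Call $c\in\R^N$ \emph{nonresonant} if $\epsilon\cdot c\ne0$ for every nonzero vector $\epsilon$ that either lies in $\{-1,0,1\}^N$ or has the form $\epsilon_j=1_{j\in J}\,x_j\cdot v$ with $J\subset[N]$ and $v\in V_{[N]}$. This excludes finitely many hyperplanes.

\begin{theorem}\label{thm:exp}
In case (iii) of Theorem~\ref{thm:conv}, suppose that $c^\star$ is nonresonant and that $\br{e^{\varepsilon|\xi|^2}}{\rho_0}<\infty$ for some $\varepsilon>0$. Then there are $C,\kappa>0$ such that
\[
\int(1+|\xi|^2)\,|\rho_t-\rho^\star|\,\dd\xi\le Ce^{-\kappa t}\qquad(t\ge0).
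\]
\end{theorem}
The mechanism is the saturation of the activation. When the hidden weights run along a large ellipse, $\phi_c(a_t)$ contains a square wave. This wave shakes the output weight, and friction then removes energy at a rate bounded away from zero. The feedback through $c(t)$ is stable because the loss is convex.

\begin{corollary}\label{cor}
Let the inputs span $\R^m$, and let $\ell_j(u)=g_j\log(1+e^{-y_ju})$ with labels $y_j=\pm1$ and weights $g_j>0$. Then $\rho_t\to\rho^\star$ in $L^1$. For each $\beta\ge2$, almost every $g\in(0,\infty)^N$, and every $\rho_0$ as in Theorem~\ref{thm:exp},
\[
F(\rho_t)\le\inf F+C\,\frac{\log\beta}{\beta}+C'e^{-\kappa t}
\]
for some $C',\kappa>0$, where $C$ is the constant of Proposition~\ref{prop:gibbs}.
\end{corollary}
\begin{proof}
It remains to check nonresonance. Write $\ell_j=g_j\tilde\ell_j$. Then $g_j=c_j^\star/\tilde\ell_j'(\psi_j(\pi_{c^\star}))$, so $g$ is the image of $c^\star$ under a fixed smooth map of $\R^N$. This map sends a finite union of hyperplanes to a null set.
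\end{proof}

\section{The quadratic loss}\label{sec:quad}
For $\ell_j(u)=\frac12(u-y_j)^2$ we have $y=\psi(\pi_{c^\star})-c^\star$, so $c^\star$ is nonresonant for almost all labels. But residuals can now vanish, and this can happen robustly. The unregularized risk still obeys Theorem~\ref{thm:conv}(ii), while the objective need not come near its infimum.

\begin{theorem}\label{thm:quad}
Let $s=\tanh$, $\lambda=1$, $x_1=(1,0)$, $x_2=(1,1)$ and $\ell_j(u)=\frac12(u-y_j)^2$. For every $M>0$ there are $\varepsilon,\beta_0>0$ such that, for all $y\in(2,3)\times(0,\varepsilon)$ and all $\beta\ge\beta_0$, there is a stationary solution $\rho$ with a smooth positive density, Gaussian tails, and $F(\rho)\ge\inf F+M$.
\end{theorem}
In these solutions the second hidden coordinate oscillates freely, with exactly the variance that makes the second residual zero.

\section{Concluding remarks}
For classification with the logistic loss, one thermostatted coordinate per neuron leads to the same limit as a thermostat on all $d$ coordinates. For regression, a direction of the hidden layer can stop cooling once the samples that involve it are fitted.

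Our rate comes from compactness arguments, and we have not estimated its dependence on $d$, $N$ or $\beta$. We do not know whether nonresonance is needed, or how large the basins of the solutions in Theorem~\ref{thm:quad} are. The proofs use the saturation and the complex poles of $\tanh$, so other activations and infinite samples require other arguments.

\appendix
\section{The flow and the mean field limit}
For continuous $c$ and a continuous noise path $w$ with $w_0=0$, let $S_t^c(\xi,w)$ be the pathwise solution of~\eqref{sde}. Let $P^c_{\tau,t}$ be the transition kernels, and $P_t^c=P^c_{0,t}$. Subtracting $\sqrt{2\gamma/\beta}\,w$ from $q$ turns~\eqref{sde} into an ordinary differential equation. Hence $S$ is jointly continuous in $(\xi,w,c)$, together with its derivatives in $\xi$ and $w$. It is real analytic in $\xi$ and along lines in $w$.

Fix $T$ and a bound on $c$, and let $B=1+|b_0|+|q_0|+\sup_{[0,T]}|w|$. The pair $(b,q)$ is a damped linear oscillator driven by $w$ and by the bounded force $\phi_c(a)$. Therefore
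\begin{equation}\label{path}
|b_t|+|q_t|+|z_t-\Phi_tz_0|\le CB\qquad(t\le T).
\end{equation}
Along the solution, all derivatives of the drift are $O(B)$. By Gronwall's lemma, each $\xi$-derivative of $S_t^c$, and of its inverse at the image point, is bounded by $e^{CB}$, and
\begin{equation}\label{lip}
|S_t^c-S_t^{c'}|+|\Psi(S_t^c)-\Psi(S_t^{c'})|\le e^{CB}\int_0^t|c-c'|.
\end{equation}
In particular, for $\varphi\in C_c^\infty$, the function $P^c_{\tau,t}\varphi$ is smooth with derivatives $O(e^{C|\xi|})$ and solves the backward Kolmogorov equation. This justifies integration by parts against any $\pi_c$, and shows that $\pi_c$ is invariant when $c$ is constant.

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
By (A4), $\E e^{CB}<\infty$. By~\eqref{lip}, the map $c\mapsto\nabla R(\E\Psi(S^c))$ is a contraction on a ball around the constant $\nabla R(\psi(\rho_0))$ for a short time. Its fixed point is $C^1$, since $\dot\psi_j=\br{A_j}{\rho_t}$ is continuous. Convexity gives $R(\psi(\rho))\ge-C-C\br{|b|}{\rho}$. Thus~\eqref{energy} bounds the second moments, and hence $c$, on bounded intervals. With~\eqref{path}, this makes the solution global.

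Let $c^n$ be the residuals at width $n$, so that neuron $i$ is $S^{c^n}(\xi^i,W^i)$. Until $|c^n-c|$ reaches $1$, estimate~\eqref{lip} gives
\[
|c^n(t)-c(t)|\le C\sup_{\tau\le T}\Big|\frac1n\sum_i\Psi(S_\tau^c(\xi^i,W^i))-\psi(\rho_\tau)\Big|+\frac Cn\sum_ie^{CB_i}\int_0^t|c^n-c|.
\]
By the law of large numbers, almost surely the first term tends to zero and the average in the second stays bounded. Hence $c^n\to c$ uniformly on $[0,T]$. Now~\eqref{lip} compares the neurons with the independent paths $S^c(\xi^i,W^i)$ and gives the claim.
\end{proof}

\section{Entropy and Gibbs states}
Nonnegativity of relative entropy with respect to a Gaussian gives, for each $\delta>0$,
\begin{equation}\label{entlow}
\Ent(\rho)\ge-\delta\br{H_0}{\rho}-C_\delta,\qquad H_0=\tfrac12|r|^2+\tfrac\lambda2|\theta|^2.
\end{equation}
Recall that $\Ent$ is weakly lower semicontinuous on sets with bounded second moments.

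\begin{proof}[Proof of Lemma~\ref{lem:ent}]
An added force only shifts $w$ by a Lipschitz path, so the estimates above still hold. First let $\rho_0\in C_c^\infty$. The flow has Jacobian $e^{-\gamma t}$, so $\rho_t=e^{\gamma t}\E[\rho_0\circ(S_t^c)^{-1}]$. By~\eqref{path} and the derivative bounds, $\rho_t$ and its derivatives have Gaussian decay, locally uniformly in $t$. For $h(u)=(u+\delta)\log(u+\delta)-\delta\log\delta$, integration by parts gives
\[
\frac{\dd}{\dd t}\int h(\rho_t)=\gamma\int\big(\rho_th'(\rho_t)-h(\rho_t)\big)-\frac\gamma\beta\int\frac{|\partial_q\rho_t|^2}{\rho_t+\delta}.
\]
Since $uh'(u)-h(u)\le u$, integrating and letting $\delta\to0$ proves the claim. For general $\rho_0$, keep $c$ fixed and approximate $\rho_0$ by $C_c^\infty$ densities in $L^1$, in entropy and in second moment. Lower semicontinuity and Fatou's lemma preserve the inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
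The convex conjugate $R_J^*$ is lower semicontinuous and superlinear. Integrating out $b$ shows that $\mathcal Z(c)\ge\mathcal Z(0)$. So $R_J^*+\beta^{-1}\log\mathcal Z$ has a minimizer $c$. Since $\nabla\log\mathcal Z(c)=-\beta\psi(\pi_c)$, we get $\psi(\pi_c)\in\partial R_J^*(c)$, which is the required equation. For any solution $c$, convexity of $R_J$ gives
\[
\Ecal_J(\rho)-\Ecal_J(\pi_c)\ge\beta^{-1}\mathrm{KL}(\rho\,\|\,\pi_c).
\]
This proves minimality and uniqueness.

For the bound, take any law $\eta$ of $\theta$ with $F_J(\eta)\le F_J(\delta_0)$. Let $\rho$ be the law of $(\theta,0)$ plus an independent centered Gaussian with covariance $\beta^{-1}\mathrm{Id}$. Since $s''$ and $\br{|b|}{\eta}$ are bounded, $|\psi(\rho)-\psi(\eta)|\le C/\beta$. Also $\Ent(\rho)\le d\log\beta$. Using~\eqref{entlow} with $\delta=1$,
\[
(1-\beta^{-1})F_J(\rho_J^\star)-C/\beta\le\Ecal_J(\rho_J^\star)\le\Ecal_J(\rho)\le F_J(\eta)+(C+d\log\beta)/\beta.
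\]
Take the infimum over $\eta$.
\end{proof}

\section{Propagation from the output weight to the hidden layer}
In the frame of the free flow, the output weight moves $z$ along the vector fields
\[
X_t(z)=\Phi_{-t}\big(0,\nabla\phi_{c(t)}(a_t(z))\big).
\]
If $c(t)$ has support $J$, then $X_t(z)\in E_J^2$. Call a solution of $\ddot u=-\lambda u$ a \emph{sinusoid}. Linear forms on $E_J^2$ correspond bijectively to $E_J$-valued sinusoids $u$, in such a way that the value of the form at $X_t(z)$ is
\begin{equation}\label{form}
u(t)\cdot\nabla\phi_{c(t)}(a_t(z))=\sum_{j\in J}c_j(t)\,s'(x_j\cdot a_t(z))\;x_j\cdot u(t).
\end{equation}

\subsection{Two independence lemmas}
The first lemma uses saturation. It will exclude both moving residuals and unstable linear modes.

\begin{lemma}\label{lem:sat}
Let $c,\tilde c:I\to\R^N$ be continuous on an open interval. Suppose that $c(t)$ has the same support $J$ for all $t$, and that $\tilde c\not\equiv0$. If $f,h\in L^1_{\rm loc}(\R^{2m})$ satisfy
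\[
X_t\cdot\nabla f=\phi_{\tilde c(t)}(a_t(\cdot))\,h\qquad\text{for all }t\in I
\]
in the sense of distributions, then $h=0$.
\end{lemma}
\begin{proof}
We claim that for some $z$ the vectors $(X_t(z),\phi_{\tilde c(t)}(a_t(z)))$, $t\in I$, span $E_J^2\times\R$. Granting this, choose $2\dim E_J+1$ times that give a basis at $z$. Their determinant $\Delta$ is a nonzero analytic function on $\R^{2m}$. Combining the corresponding equations with the cofactors, which are smooth, gives $\Delta h=0$. Hence $h=0$.

To prove the claim, fix $t_0$ with $\tilde c(t_0)\ne0$. By (A2), the function
\[
a\mapsto\sum_j\tilde c_j(t_0)\big(s_0+\sgn(x_j\cdot a)\big)
\]
jumps by $2\tilde c_j(t_0)$ across a generic point of $x_j^\perp$. It is therefore nonzero at some $a^0$ with all $x_j\cdot a^0\ne0$. By (A2) again, there is $p^0$ for which the ratios $(x_j\cdot p^0)/(x_j\cdot a^0)$ are nonzero and distinct. Let $\bar a(t)$ be the sinusoid with position $a^0$ and velocity $p^0$ at $t_0$. After multiplying $p^0$ by a large number, each $x_j\cdot\bar a$ has a zero $t_j\in I$. No other $x_k\cdot\bar a$ vanishes at $t_j$, since sinusoids with a common zero are proportional.

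Take $z$ with $a_t(z)=M\bar a(t)$, where $M$ is large. If the claim fails at $z$, there are an $E_J$-valued sinusoid $u$ and a number $k$, not both zero, with
\[
\sum_{j\in J}c_j(t)\,s'(Mx_j\cdot\bar a(t))\;x_j\cdot u(t)=k\,\phi_{\tilde c(t)}(M\bar a(t))\qquad(t\in I).
\]
At $t_0$, all factors $s'$ are exponentially small and the coefficient of $k$ has a nonzero limit. So $|k|\le Ce^{-M/C}\|u\|_\infty$. At $t_j$ and $t_j+1/M$, the $j$th factor $s'$ is bounded below and the others are exponentially small. For $j\in J$, this gives $|x_j\cdot u|\le Ce^{-M/C}\|u\|_\infty$ at two times $1/M$ apart. Hence $\|x_j\cdot u\|_\infty\le CMe^{-M/C}\|u\|_\infty$. These $x_j$ span $E_J$, so for large $M$ we get $u=0$ and then $k=0$, a contradiction.
\end{proof}

The second lemma uses the poles of $\tanh$, a device familiar from the identifiability of networks~\cite{fefferman}.

\begin{lemma}\label{lem:pole}
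Let $f_1,\dots,f_k$ be nonzero real sinusoids with $f_j\ne\pm f_l$ for $j\ne l$. Let each of $u_0,\dots,u_k$ be a constant or a sinusoid. If $u_0+\sum_{j\ge1}u_j\,s'(f_j)=0$ on an interval, then all $u_j$ vanish.
\end{lemma}
\begin{proof}
The identity extends meromorphically to $t\in\C$. Discard the terms with $u_j=0$. Suppose that a term with $j\ge1$ remains, and let $f_1$ have the largest amplitude among those. The poles of $s'$ are the odd multiples of $i\pi/2$. For each odd prime $n$ choose $t_n\in\C$ with $f_1(t_n)=i\pi n/2$.

Suppose that $s'(f_j)$, $j\ne1$, also has a pole at $t_n$. If $f_j$ and $f_1$ are linearly independent, then $\cos\omega t_n$ and $\sin\omega t_n$ are both purely imaginary, which is impossible. Otherwise $f_j=\mu f_1$ with $0<|\mu|<1$ and $\mu n\in\mathbb Z$. This holds for at most one prime, as two would force $\mu\in\mathbb Z$. Thus for all large primes only $s'(f_1)$ has a pole at $t_n$, so $u_1(t_n)=0$. The numbers $e^{i\omega t_n}$ are distinct, so $u_1=0$, a contradiction.
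\end{proof}

Let
\[
Z_J=\bigcup_{v\in V_J}\{z:v\cdot a=v\cdot p=0\}.
\]
This is a finite union of subspaces of codimension two. For $z\notin Z_J$, the sinusoids $x_j\cdot a_t(z)$, $j\in J$, are nonzero and distinct up to sign. By~\eqref{form} and Lemma~\ref{lem:pole}, for constant $c$ with support $J$ and any open interval $I$,
\begin{equation}\label{span}
\operatorname{span}\{X_t(z):t\in I\}=E_J^2\qquad(z\notin Z_J).
\end{equation}

\subsection{Smoothing}
Fix $T>0$ and a constant $c$ with support $J$. Call $\xi$ \emph{regular} if, at some $w$, the derivative of $w\mapsto\Pi_JS_T^c(\xi,w)$ in $C^1$ directions maps onto $E_J^2\times\R^2$. Part (ii) below follows the stratification method of~\cite{davydov}.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}[label=(\roman*)]
\item Almost every $\xi$ is regular. If $c$ agrees on $J$ with a nonresonant vector, every $\xi$ is regular.
\item If $\xi$ is regular, then $[\delta_\xi P_T^c]^J$ has a density. If also $\xi_k\to\xi$ and $c_k(\cdot)\to c$ uniformly, then $[\delta_{\xi_k}P_T^{c_k}]^J\to[\delta_\xi P_T^c]^J$ in total variation.
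\end{enumerate}
\end{lemma}
\begin{proof}
(i) Every smooth path $b$ with the right initial position and velocity is produced by a $C^1$ path $w$, found by solving the equation for $q$. Suppose that some such $b$ vanishes on an interval $[t_1,T]$ with $t_1<T$, and that $z_{t_1}\notin Z_J$. A variation $\delta b$ supported in $(t_1,T)$ leaves $(b_T,q_T)$ fixed and changes $z_T$ to first order by
\[
-\Phi_{T-t_1}\int\delta b(t)\,X_{t-t_1}(z_{t_1})\,\dd t.
\]
By~\eqref{span} these vectors fill $E_J^2$. Other variations move $(b_T,q_T)$ arbitrarily, so $\xi$ is regular. In particular $(z,0,0)$ is regular for $z\notin Z_J$. A Jacobian determinant that is nonzero there is analytic in $\xi$, so almost every point is regular.

In the nonresonant case, start from any $\xi$ and bring $b$ to rest at $0$ before time $T/2$. Let $z$ be the hidden state then. Waiting a time $\tau<T/4$ and applying a short pulse in $b$ of integral $-\mu$, we come arbitrarily close to $(a_\tau(z),p_\tau(z)+\mu\nabla\phi_c(a_\tau(z)))$. It suffices that one such point lie outside the closed set $Z_J$. Otherwise, by analyticity in $(\tau,\mu)$, one $v\in V_J$ serves for all $(\tau,\mu)$, and
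\[
\sum_{j\in J}c_j\,(x_j\cdot v)\,s'(x_j\cdot a_\tau(z))\equiv0.
\]
Group the indices whose sinusoids $x_j\cdot a_\tau(z)$ agree up to sign. Since $s'$ is even, Lemma~\ref{lem:pole} shows that $\sum c_j\,x_j\cdot v=0$ over each group, including the group of zero sinusoids. As $0\ne v\in E_J$, some $x_j\cdot v$ is nonzero. This contradicts nonresonance.

(ii) Choose $2\dim E_J+2$ directions $h_i$, orthonormal in the Cameron--Martin space, whose Jacobian determinant $\Delta(w)$ is not identically zero. The set $\{\Delta\ne0\}$ is open. Hence $\{\Delta=0\}$ is covered by the sets $\{w:\Delta(w)=0,\ \Delta(w+h)\ne0\}$, with $h$ in a countable dense set of smooth paths. By analyticity, each of these meets every line parallel to $h$ in a countable set, so it has Wiener measure zero. Thus $\Delta(W)\ne0$ almost surely.

Write $W=W'+\sum_iG_ih_i$, with $G$ standard Gaussian and independent of $W'$. For almost every $W'$, the endpoint is a smooth function of $G$ with nonzero Jacobian almost everywhere. So its conditional law has a density. The endpoint maps for $(\xi_k,c_k)$ converge to this function in $C^1_{\rm loc}$. Approximate the Gaussian density in $L^1$ by a finite sum of nonnegative continuous functions, each supported in a small ball on which the limiting derivative is close to a fixed invertible matrix. On such a ball the maps are diffeomorphisms for large $k$. The change of variables formula and Scheff\'e's lemma then give $L^1$ convergence of the image densities. So the conditional laws converge in total variation. Integrate over $W'$.
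\end{proof}

\section{Stationary solutions and convergence}
\subsection{Proof of Theorem~\ref{thm:rigid}}
Put $f_t=\rho_te^{\beta H_{c(t)}}$, a locally integrable function of $(t,\xi)$. Zero dissipation means $\partial_qf_t=0$. With $L_0=p\cdot\nabla_a-\lambda a\cdot\nabla_p$, equation~\eqref{pde} becomes
\[
(\partial_t+L_0)f_t+q\,\partial_bf_t-b\big(\nabla\phi_{c(t)}\cdot\nabla_pf_t+\beta\phi_{\dot c(t)}f_t\big)=0.
\]
Differentiating in $q$ gives $\partial_bf_t=0$. Differentiating next in $b$ shows that the last bracket vanishes, and then $(\partial_t+L_0)f_t=0$. Hence $f_t=f\circ\Phi_{-t}$ for a nonzero $f\in L^1_{\rm loc}(\R^{2m})$, and
\[
X_t\cdot\nabla f=-\beta\,\phi_{\dot c(t)}(a_t(\cdot))\,f.
\]
This holds for almost every $t$, and so for every $t$ by continuity.

Suppose that $\dot c\not\equiv0$. In the open set $\{t>0:\dot c(t)\ne0\}$, choose a time at which the support of $c$ has maximal size. The support is constant near that time, so Lemma~\ref{lem:sat} gives $f=0$, a contradiction. Thus $c$ is constant and $X_t\cdot\nabla f=0$.

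By~\eqref{span}, the derivatives of $f$ along $E_J^2$ vanish outside $Z_J$. The complement of $Z_J$ is $(E_J^2\setminus Z_J)\times(E_J^\perp)^2$, and its first factor is connected because $Z_J$ has codimension two. So $f$ depends only on the component in $(E_J^\perp)^2$. This gives the product formula for almost every $t$, and weak continuity gives it for all $t$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}
We use LaSalle's principle, as in~\cite{hu,kazeykina}.

\emph{Bounds.} Proposition~\ref{prop:diss}, the inequality $R(\psi(\rho))\ge-C-C\br{|b|}{\rho}$ and~\eqref{entlow} bound the second moments and the entropy uniformly in time. They also give $\int_0^\infty\Dcal(\rho_t)\,\dd t<\infty$. In particular $c$ is bounded. Thus $(b,q)$ is a stable linear system with bounded forcing and additive noise, and all its moments are bounded. Since $|A_j|\le C(|q|+|b||p|)$, both $\Psi_j$ and $A_j$ are bounded in $L^{3/2}(\rho_t)$. So $\dot c$ is bounded, and the integrals of $\Psi_j$ and $A_j$ pass to weak limits.

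\emph{Limit points.} Let $t_k\to\infty$. Along a subsequence, $\rho_{t_k}\to\bar\rho_0$ weakly and $c(t_k+\cdot)\to\bar c$ locally uniformly. By continuity of $S$, $\rho_{t_k+t}\to\bar\rho_t:=\bar\rho_0P_t^{\bar c}$ weakly for each $t\ge0$. The entropy bound shows that $\bar\rho_t$ has a density. Moreover $\bar c(t)=\nabla R(\psi(\bar\rho_t))$ is $C^1$, and $\dot c(t_k)\to\dot{\bar c}(0)$. By Fatou's lemma,
\[
\int_0^\infty\Dcal(\bar\rho_t)\,\dd t\le\liminf_k\int_{t_k}^\infty\Dcal(\rho_t)\,\dd t=0.
\]
By Theorem~\ref{thm:rigid}, $\bar c$ is constant, with some support $J$, and $[\bar\rho_t]^J=[\pi_{\bar c}]^J$. For $j\in J$, $\Psi_j$ depends only on $\Pi_J\xi$. Hence $\bar c=\nabla R_J(\psi(\pi_{\bar c}))$, that is, $\bar c=c^J$. The bounded continuous curve $c$ therefore has finitely many limit points, so it converges. The same argument gives $\dot c\to0$.

\emph{Strong convergence.} Apply the previous step to the times $t_k-1$. By Skorokhod's theorem, there are $\xi_k$ with law $\rho_{t_k-1}$ converging almost surely to some $\xi$ with law $\bar\rho_0$. This $\xi$ is almost surely regular for $T=1$. Lemma~\ref{lem:smooth} and dominated convergence give $[\rho_{t_k}]^J\to[\bar\rho_1]^J=[\rho_J^\star]^J$ in $L^1$. Every sequence has such a subsequence, so the whole trajectory converges. For $j\notin J$, $\psi_j(\rho_t)$ is bounded and $\ell_j'(\psi_j(\rho_t))\to0$, so $\ell_j(\psi_j(\rho_t))\to\min\ell_j$. This proves (i).

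For (ii), part (i) gives $\lim R(\psi(\rho_t))\le F_J(\rho_J^\star)+\sum_{j\notin J}\min\ell_j$. Apply Proposition~\ref{prop:gibbs} and the inequality $\inf F_J+\sum_{j\notin J}\min\ell_j\le\inf F$.

For (iii), $\Pi_J$ is the identity, so $\rho_t\to\pi_{c^J}$. Passing to the limit in~\eqref{closure} gives $c^J=\nabla R(\psi(\pi_{c^J}))$, hence $c^J=c^\star$. If no $\ell_j'$ has a zero, boundedness of $\psi(\rho_t)$ forces $J=[N]$. \qed

\section{Exponential convergence}
Throughout this section the inputs span $\R^m$ and $c^\star$ is nonresonant. We write $P_t$ and $L$ for the semigroup and generator with $c\equiv c^\star$.

\subsection{Dissipation at infinity}
The variables $\eta_j=x_j\cdot(a+ip/\omega)$ determine $z$ and satisfy
\[
\dot\eta_j=-i\omega\eta_j-\frac{ib}{\omega}\sum_kc_k\,(x_j\cdot x_k)\,s'(\re\eta_k).
\]
Compactify $\C$ by a circle of points $\infty e^{i\vartheta}$. Extend the dynamics as follows: infinite coordinates rotate at angular velocity $-\omega$, and for them $s(\re\eta)=s_0+\sgn\cos\vartheta$ and $s'(\re\eta)=0$.

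For each noise path, the extended solution is continuous in the initial state and in $c$. Indeed, by~\eqref{path}, a finite coordinate stays within $CB$ of its free rotation. If its initial value tends to a point at infinity, the corresponding $s$ and $s'$ therefore converge boundedly at all but finitely many times in $[0,T]$. The same is clear for coordinates already at infinity. Gronwall's lemma then gives uniform convergence of $(b,q)$ and of the remaining coordinates.

Let $\Xcal$ be the closure of $\R^{2d}$ in the extended space, in which $(b,q)$ still ranges over $\R^2$. Let $\partial\Xcal$ be the closed subset where some coordinate is infinite. Both sets are invariant, and the extended kernels are Feller. With $T_0=2\pi/\omega$ and $c\equiv c^\star$, the mean energy gained in one period is
\[
Q(\xi)=\gamma\,\E_\xi\int_0^{T_0}(\beta^{-1}-q_t^2)\,\dd t.
\]
A nonzero solution of the unforced damped oscillator cannot have $q\equiv0$. Hence, on any fixed interval $[0,T]$ and for bounded $c$,
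\begin{equation}\label{obs}
|b_0|+|q_0|+\|b\|_\infty\le C\big(1+\|q\|_{L^2}+\|W\|_\infty\big).
\end{equation}
It follows that $Q\le C-(b_0^2+q_0^2)/C$. Also $Q$ is continuous on $\Xcal$.

The reduction to invariant measures on the boundary in the next proof is borrowed from persistence theory~\cite{benaim}.

\begin{lemma}\label{lem:inf}
For some multiple $T$ of $T_0$, we have $\gamma\,\E_\xi\int_0^T(\beta^{-1}-q_t^2)\,\dd t\le-1$ for all $\xi\in\partial\Xcal$.
\end{lemma}
\begin{proof}
Otherwise there are $\xi_n\in\partial\Xcal$ such that $Q$ has integral at least $-1/n$ against $\frac1n\sum_{k<n}\delta_{\xi_n}P_{kT_0}$. These measures are tight by the upper bound on $Q$. Any limit is $P_{T_0}$-invariant and gives $Q$ a nonnegative integral. So there is an ergodic $P_{T_0}$-invariant measure $\pi$ on $\partial\Xcal$ with $\br{Q}{\pi}\ge0$. It has finite second moments in $(b,q)$.

The set $J\ne[N]$ of finite coordinates and the values of the infinite ones are unchanged after a period. They are therefore $\pi$-almost surely constant, and $\pi$ can be viewed as a measure on $E_J^2\times\R^2$. On that space the dynamics is~\eqref{sde} with residuals $c^\star1_J$ and an additional force $-\chi(t)$ on $q$, where
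\[
\chi(t)=\sum_{j\notin J}c_j^\star\big(s_0+\sgn\cos(\omega t-\vartheta_j)\big).
\]
This force is a Cameron--Martin shift of the noise. So by Lemma~\ref{lem:smooth}, the law after one period has a density for every starting point, and hence $\pi$ has a density.

Let $\mu_t=\E_\pi q_t$, which is continuous and periodic. It is not identically zero. If it were, $\E_\pi b_t$ would be constant, and the equation for $q$ would make $\chi(t)+\E_\pi\phi_{c^\star1_J}(a_t)$ constant almost everywhere. But the second term is continuous, while $\chi$ has a nonzero jump by nonresonance.

Choose a bounded, compactly supported probability density $\rho'_0\le C\pi$, and let $\rho'_t$ be its evolution. The moments of $(b,q)$ stay bounded, and $|z_t|\le C|z_0|+C\int_0^t|b|$. So the second moments are $O(1+t^2)$, and $\Ent(\rho_t')\ge-C\log(2+t)$. Lemma~\ref{lem:ent}, whose proof applies on $E_J^2\times\R^2$, gives $\limsup_t\frac1t\int_0^t\Ical(\rho'_\tau)\,\dd\tau\le\beta$. By the $L^1(\pi)$ ergodic theorem and~\eqref{square},
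\[
\frac1{T_0}\int_0^{T_0}\E_\pi(q_t-\mu_t)^2\,\dd t=\lim_n\frac1{nT_0}\int_0^{nT_0}\br{(q-\mu_t)^2}{\rho_t'}\,\dd t\ge\frac1\beta.
\]
Therefore $\br{Q}{\pi}\le-\gamma\int_0^{T_0}\mu_t^2\,\dd t<0$, a contradiction.
\end{proof}

\subsection{Mixing for slowly varying residuals}
As in~\cite{rbt,cuneo}, we use the weight $U=e^{\alpha H_{c^\star}}$.

\begin{lemma}\label{lem:mix}
There are arbitrarily small $\alpha>0$ for which the following holds with some $\delta,\kappa,C>0$. If $|c-c^\star|+|\dot c|\le\delta$ on $[\tau,t]$ and $\nu$ is a signed measure of total mass zero, then
\[
\br{1+|\xi|^2}{|\nu P^c_{\tau,t}|}\le Ce^{-\kappa(t-\tau)}\br{U}{|\nu|}.
\]
Moreover, $P_T^cU\le C_cU$ for every $c\in C^1[0,T]$, where $T$ is as in Lemma~\ref{lem:inf}.
\end{lemma}
\begin{proof}
\emph{Drift.} Let $Y=H_{c^\star}(\xi_T)-H_{c^\star}(\xi_0)$ and $\mathcal M=\sqrt{2\gamma/\beta}\int_0^Tq\,\dd W$. It\^o's formula for $H_{c(t)}(\xi_t)$ gives
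\begin{equation}\label{Y}
Y=\gamma\int_0^T(\beta^{-1}-q_t^2)\,\dd t+\mathcal M+O\big(\|c-c^\star\|_{C^1}\|b\|_\infty\big).
\end{equation}
By~\eqref{obs}, for $c$ bounded in $C^1$,
\[
Y+\tfrac\gamma4\|q\|_{L^2}^2\le C(1+\|W\|_\infty)+\mathcal M-\tfrac\gamma4\|q\|_{L^2}^2.
\]
The variable $\exp\big(\frac\beta4(\mathcal M-\frac\gamma4\|q\|_{L^2}^2)\big)$ is a stochastic exponential and has mean at most $1$. By Cauchy--Schwarz, uniformly in $\xi_0$,
\begin{equation}\label{expmom}
\E\exp\Big(\tfrac\beta8\big(Y+\tfrac\gamma4\|q\|_{L^2}^2\big)\Big)\le C.
\end{equation}
This proves the last assertion for $\alpha\le\beta/8$.

We claim that for every small enough $\alpha$, we have $\E e^{\alpha Y}\le1-\alpha/2$ whenever $|\xi_0|$ is large and $\|c-c^\star\|_{C^1}$ is small. If not, there are $\alpha_k\to0$, initial points $\xi^k$ with $|\xi^k|\to\infty$, and $c_k\to c^\star$ in $C^1$, such that $\widetilde Y_k=(e^{\alpha_kY_k}-1)/\alpha_k$ has mean greater than $-1/2$. For large $k$, $\widetilde Y_k\le\frac{16}\beta e^{\beta Y_k/16}$, so the positive parts are uniformly integrable by~\eqref{expmom}. Along a subsequence, one of two cases occurs.
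\begin{itemize}
\item The initial values of $(b,q)$ tend to infinity. Then~\eqref{obs} and~\eqref{expmom} show that $Y_k\to-\infty$ in probability.
\item The points $\xi^k$ converge to a point of $\partial\Xcal$. Then by~\eqref{Y} and Lemma~\ref{lem:inf}, $Y_k$ converges in probability to a variable of mean at most $-1$.
\end{itemize}
In both cases $\widetilde Y_k$ has the same limit as $Y_k$, and Fatou's lemma gives a contradiction.

Thus $P_T^cU\le\kappa_0U+C$, where $\kappa_0=1-\alpha/2$. By iteration there is $K_0$ such that $P_{T'}^cU\le\kappa_0U+K_0$ for every positive multiple $T'$ of $T$, provided that $\delta$ is small.

\emph{Small sets.} Apply Theorem~\ref{thm:conv}(iii) to the linear losses $\ell_j(u)=c_j^\star u$. It gives $\rho P_t\to\rho^\star$ in $L^1$ for bounded compactly supported densities $\rho$, and hence for all densities by contraction. By Lemma~\ref{lem:smooth}, the functions $\xi\mapsto\|\delta_\xi P_t-\rho^\star\|_1$ are continuous and decrease to zero everywhere. By Dini's theorem they converge uniformly on the compact set $\{U\le K_1\}$, where $K_1=4K_0/(1-\kappa_0)$. Fix a multiple $T'$ of $T$ at which they are at most $1/4$ there. By Lemma~\ref{lem:smooth}(ii) and compactness, after reducing $\delta$ we have $\|\delta_\xi P_{T'}^c-\rho^\star\|_1\le1/2$ on this set.

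\emph{Contraction.} We follow~\cite{harris}. Let $\|\nu\|_*=\br{1+\epsilon U}{|\nu|}$ with $\epsilon=1/(4K_0)$, and put $u=U(\xi)+U(\xi')$. The two previous steps give
\[
\|(\delta_\xi-\delta_{\xi'})P_{T'}^c\|_*\le
\begin{cases}\frac32+\epsilon\kappa_0u,&u\le K_1,\\[2pt] 2+\epsilon\frac{1+\kappa_0}2u,&u>K_1.\end{cases}
\]
Both bounds are at most $\kappa_1(2+\epsilon u)$ for some $\kappa_1<1$. Integrating against the product of the positive and negative parts of $\nu$ gives $\|\nu P_{T'}^c\|_*\le\kappa_1\|\nu\|_*$. Iterate this, and use~\eqref{path} to control the weight $1+|\xi|^2$ on the last incomplete interval.
\end{proof}

\subsection{Stability of the feedback}
We reduce the feedback to a Volterra equation. This is the idea behind the Penrose criterion for the Vlasov equation, and it is used for McKean--Vlasov equations in~\cite{cormier}. Define
\[
K_{ij}(t)=\beta\br{A_j\,P_t\Psi_i}{\rho^\star},\qquad \widehat K(\sigma)=\int_0^\infty e^{-\sigma t}K(t)\,\dd t,\qquad\Lambda=\nabla^2R(\psi(\rho^\star))\ge0.
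\]
The measure $A_j\rho^\star$ has mass zero, so $|K(t)|\le Ce^{-\kappa t}$ by Lemma~\ref{lem:mix}.

\begin{lemma}\label{lem:penrose}
$\det(\mathrm{Id}+\widehat K(\sigma)\Lambda)\ne0$ whenever $\re\sigma\ge0$.
\end{lemma}
\begin{proof}
Suppose that $v+\widehat K(\sigma)\Lambda v=0$ with $v\ne0$. Then $\tilde c:=\overline{\Lambda v}\ne0$, and
\[
\Gamma:=\sum_{i,j}\tilde c_i\,\widehat K_{ij}(\sigma)\,\overline{\tilde c_j}=-v^*\Lambda v<0.
\]
Along trajectories, $\frac{\dd}{\dd t}\Psi_j=A_j$. By stationarity, $K_{ij}(t)=-\beta\frac{\dd}{\dd t}\br{\Psi_jP_t\Psi_i}{\rho^\star}$. Hence $\widehat K(0)=\beta\operatorname{Cov}_{\rho^\star}(\Psi)\ge0$, which excludes $\sigma=0$.

Let $A=\sum_i\tilde c_iA_i=L(b\,\phi_{\tilde c})$. Lemma~\ref{lem:mix} gives $|P_tA|\le Ce^{-\kappa t}U$, and $U\in L^2(\rho^\star)$. So $u=\int_0^\infty e^{-\sigma t}P_tA\,\dd t$ lies in the domain of $L$ in $L^2(\rho^\star)$, and $(\sigma-L)u=A$. Since $K(0)=0$ and $\dot K_{ij}(t)=\beta\br{A_jP_tA_i}{\rho^\star}$,
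\[
\sigma\Gamma=\beta\br{\bar Au}{\rho^\star}=\beta\br{u\,\overline{(\sigma-L)u}}{\rho^\star}.
\]
In $L^2(\rho^\star)$ we have
\[
\|P_tu\|^2+\frac{2\gamma}\beta\int_0^t\|\partial_qP_\tau u\|^2\,\dd\tau\le\|u\|^2.
\]
This follows by integration by parts for $C_c^\infty$ functions, and by density in general. Dividing by $t$ and letting $t\to0$ gives $-\re\br{u\,\overline{Lu}}{\rho^\star}\ge\frac\gamma\beta\|\partial_qu\|^2$. Thus $0\ge\re(\sigma\Gamma)\ge\gamma\|\partial_qu\|^2$, and $\partial_qu=0$.

The function $f=u+b\,\phi_{\tilde c}(a)$ is then independent of $q$ and satisfies
\[
(\sigma-L_0)f-q\,\partial_bf+b\,\nabla\phi_{c^\star}\cdot\nabla_pf=\sigma b\,\phi_{\tilde c}.
\]
As in the proof of Theorem~\ref{thm:rigid}, we obtain $\partial_bf=0$, $L_0f=\sigma f$ and $\nabla\phi_{c^\star}\cdot\nabla_pf=\sigma\phi_{\tilde c}$. Hence $f\circ\Phi_t=e^{\sigma t}f$ and
\[
X_t\cdot\nabla f=\sigma e^{-\sigma t}\phi_{\tilde c}(a_t(\cdot)).
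\]
Since $\sigma\tilde c\ne0$, the real or the imaginary part of this identity contradicts Lemma~\ref{lem:sat} with $h=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
Take $\alpha$ in Lemma~\ref{lem:mix} so small that $\br{U}{\rho_0}<\infty$. Let $t_0$ be a large multiple of $T$. Then $\br{U}{\rho_{t_0}}<\infty$, and by Theorem~\ref{thm:conv} the mixing estimate applies on $[t_0,\infty)$. Differentiating $\tau\mapsto\br{P_{\tau,t}^c\varphi}{\rho^\star}$ for test functions $\varphi$ gives
\begin{equation}\label{duhamel}
\rho_t-\rho^\star=(\rho_{t_0}-\rho^\star)P_{t_0,t}^c-\beta\sum_j\int_{t_0}^t\big(c_j(\tau)-c_j^\star\big)\,(A_j\rho^\star)P_{\tau,t}^c\,\dd\tau.
\end{equation}
Let $v(t)=\psi(\rho_t)-\psi(\rho^\star)$. Then $c(t)-c^\star=\Lambda(t)v(t)$, with $\Lambda(t)\to\Lambda$. Put $K^c_{ij}(\tau,t)=\beta\br{A_jP^c_{\tau,t}\Psi_i}{\rho^\star}$. Integrating $\Psi$ against~\eqref{duhamel},
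\begin{equation}\label{volterra}
v(t)+\int_{t_0}^tK(t-\tau)\Lambda v(\tau)\,\dd\tau=O(e^{-\kappa t})+\int_{t_0}^t\big(K(t-\tau)\Lambda-K^c(\tau,t)\Lambda(\tau)\big)v(\tau)\,\dd\tau,
\end{equation}
where the constant in the first term on the right depends on $t_0$. The function
\[
k_{t_0}(u)=\sup_{\tau\ge t_0}|K(u)\Lambda-K^c(\tau,\tau+u)\Lambda(\tau)|
\]
is at most $Ce^{-\kappa u}$ by Lemma~\ref{lem:mix}. By~\eqref{lip}, it tends to zero for each $u$ as $t_0\to\infty$.

We use the Paley--Wiener theorem~\cite[Chapter 2, Theorem 4.1]{gls}: if a matrix kernel $G\in L^1(\R_+)$ satisfies $\det(\mathrm{Id}+\widehat G(\sigma))\ne0$ for $\re\sigma\ge0$, there is $G'\in L^1(\R_+)$ such that $v+G*v=f$ implies $v=f-G'*f$. On $\re\sigma\ge-\kappa/2$, $\widehat K$ is continuous and vanishes at infinity. So by Lemma~\ref{lem:penrose}, the theorem applies to $G(t)=e^{\kappa't}K(t)\Lambda$ for some $\kappa'\in(0,\kappa/2)$. For $M(t)=\sup_{t_0\le\tau\le t}e^{\kappa'\tau}|v(\tau)|$, equation~\eqref{volterra} now gives
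\[
M(t)\le C_{t_0}+(1+\|G'\|_1)\,M(t)\int_0^\infty e^{\kappa'u}k_{t_0}(u)\,\dd u.
\]
By dominated convergence, we can choose $t_0$ so that the last term is at most $M(t)/2$. Then $|c(t)-c^\star|\le C|v(t)|\le Ce^{-\kappa't}$. Inserting this into~\eqref{duhamel} and applying Lemma~\ref{lem:mix} proves the theorem with rate $\kappa'$. \qed

\section{The case of the quadratic loss}
\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Let $J=\{1\}$. Let $\nu_\sigma$ be the centered Gaussian law of $(a_2,p_2)$ with covariance $\sigma^2\mathrm{Id}$, which is invariant under the free flow. Set $\rho^\sigma=[\rho_J^\star]^J\otimes\nu_\sigma$. By~\eqref{stat}, $\rho^\sigma$ is stationary if $\psi_2(\rho^\sigma)=y_2$.

The point mass at $a=(1,0)$, $b=1$ has $F_J=\frac12(y_1-\tanh1)^2+1\le\frac12y_1^2-0.23$. The constant in the proof of Proposition~\ref{prop:gibbs} is uniform for $y_1\in[2,3]$. So for $\beta\ge\beta_0$, the prediction $\psi_1=\psi_1(\rho_J^\star)$ satisfies $\frac12(y_1-\psi_1)^2\le\frac12y_1^2-\frac15$. This gives $\psi_1\ge1/15$.

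Under $\rho_J^\star$ we have $\E[b\mid a]=-c_1^J\tanh a_1$. Hence, with $G$ an independent standard Gaussian,
\[
\psi_1=-c_1^J\,\E\tanh^2a_1,\qquad \psi_2(\rho^\sigma)=-c_1^J\,\E[\tanh a_1\,\tanh(a_1+\sigma G)].
\]
In particular $c_1^J<0$. Set $\sigma_0=\sqrt{2(M+5)}$ and
\[
k=\inf_{u\ne0}\frac{\E\tanh(u+\sigma_0G)}{\tanh u}.
\]
The numerator is odd, has positive derivative, and tends to $\pm1$ at $\pm\infty$, so $0<k\le1$. Thus $\psi_2(\rho^{\sigma_0})\ge k\psi_1\ge\varepsilon:=k/15$. The function $\sigma\mapsto\psi_2(\rho^\sigma)$ is continuous and tends to zero at infinity. It therefore takes each value $y_2\in(0,\varepsilon)$ at some $\sigma\ge\sigma_0$. For this $\sigma$ we have $F(\rho^\sigma)\ge\sigma^2/2\ge M+5$, whereas $\inf F\le F(\delta_0)\le5$.
\end{proof}

\end{document}
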